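# A Counting Proof of Global Convergence for a Combined Optimization-via-Simulation Procedure

Claude

*Autonomous unpublished manuscript*

We give a short proof that the NP+SSM+HC algorithm of Pichitlamken and Nelson converges almost surely to the set of global optima of a finite integer problem. We assume i.i.d. replications with finite means. The algorithm must sample at least two solutions from each subregion that has two, and take a new observation from every sampled solution; with one solution per subregion, convergence can fail. The proof fixes the simulation outputs and counts down a finite number of missing observations. Its only outside ingredient is the strong law of large numbers. When the variances are finite, we also show that the expected number of iterations until the reported solution is permanently optimal is finite.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Probabilistic algorithms

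General Terms: Algorithms; Theory

Additional Key Words and Phrases: Almost sure convergence, drift analysis, nested partitions, random search

## 1. INTRODUCTION

An optimization-via-simulation algorithm is called *globally convergent* if, with probability 1, the solution it reports is optimal once it has run long enough. When the feasible region is finite, Andradóttir [1999] obtains this property by reporting the solution with the best cumulative sample mean. Andradóttir [2006] treats countable regions, and Hong and Nelson [2007] give a framework for local convergence. Pichitlamken and Nelson [2003] use the same estimator in NP+SSM+HC, which joins the Nested Partitions (NP) method of Shi and Ólafsson [2000] to Sequential Selection with Memory (SSM) and hill climbing (HC). Their main result, Theorem 3.2 of that article, is that NP+SSM+HC is globally convergent.

The customary proof of such a result has three stages. One bounds from below the chance that a given solution is sampled. One deduces, by an argument of Borel–Cantelli type, that every solution is sampled infinitely often. Finally, one passes to the limit in the sample means along the resulting random sample sizes. Pichitlamken and Nelson likewise prove infinite sampling as a lemma and then invoke the strong law. Borel–Cantelli arguments also appear in Andradóttir and Prudius [2009] and, recently, in Zhou and Jiang [2026].

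In this article we prove the convergence theorem without an infinite-sampling lemma. The problem is

$$\max_{\mathbf x\in\Theta}\mu(\mathbf x), \tag{1}$$

where $\Theta=\{\mathbf x_1,\dots,\mathbf x_v\}$ is the nonempty set of points that satisfy given linear constraints in the integer box

$$H=\{\mathbf x\in\mathbb Z^q: l_h\le x_h\le u_h,\ h=1,\dots,q\}. \tag{2}$$

Let $B=|H|$ and $\mu_i=\mu(\mathbf x_i)$, and let $\Theta^*$ be the set of optimal solutions, which may have several members. The $p$th observation of $\mathbf x_i$ is $Y_{ip}$. For each $i$, we assume that $Y_{i1},Y_{i2},\dots$ are i.i.d. with finite mean $\mu_i$. Pichitlamken and Nelson also assume finite variances and independence across solutions; the convergence theorem needs neither.

Our approach is to apply the strong law first. Imagine that the whole array $\mathbf Y=(Y_{ip})$ is drawn before the search starts. The array determines a finite number $m$ such that the reported solution is optimal as soon as every solution has $m$ observations. The search therefore has only $vm$ observations to collect. While any are missing, an iteration supplies one with probability at least $B^{-4}$, because two suitable steps of the sampler reach any target. A telescoping sum then bounds the expected time by $vmB^4$. No recurrence theorem or Markov chain theory is involved.

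Each of these devices has precedents. Lower bounds on a single step of a hit-and-run sampler go back to Smith [1984]; see Baumert et al. [2009] for discrete samplers. The telescoping sum is the additive drift argument of He and Yao [2001]. Li et al. [2023] bound the budget of a selection procedure by a sum of times determined by the individual output sequences, and Li et al. [2025] use last exit times of sample means for a similar purpose. Our contribution is to combine these ideas into a short, complete proof for NP+SSM+HC.

The original proofs are in an electronic appendix that we have not seen, so our comparison is with the printed outline and the customary argument. In particular, our sampling bound may overlap with that appendix, whose authors note that asymptotic uniformity of the samplers is not needed for convergence. We do not treat their separate central limit theorem.

Section 2 describes the algorithm, and Section 3 states the results. Section 4 gives two examples that delimit them, and Section 5 concludes. The proofs are in the Appendixes.

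## 2. THE NP+SSM+HC ALGORITHM

The algorithm maintains a most-promising region and an *incumbent* solution, initially $\Theta$ and a solution supplied by the user. Let $n_i(k)$ be the number of observations of $\mathbf x_i$ after $k$ iterations, with $n_i(0)=0$. Iteration $k$ proceeds as follows.

1. *Partitioning.* Split the most-promising region into subregions, unless it is a single point. These subregions, together with the rest of $\Theta$ if it is nonempty, form a partition of $\Theta$. We call its parts *cells*.
2. *Sampling.* Sample $\vartheta$ distinct solutions from each cell (Section 2.1), counting the incumbent as one of those from its own cell. Let $\mathcal S_k$ be the set of all sampled solutions.
3. *Simulation.* Take $\Delta n_{\rm free}$ new observations from every member of $\mathcal S_k$.
4. *Selection and updating.* Choose a new incumbent by SSM and, optionally, HC. Then refine the most-promising region, backtrack, or restart.

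Step 4 may take further observations, but it discards none. Our convergence proof uses nothing else about that step.

Write $\bar Y_i(r)=r^{-1}\sum_{p=1}^rY_{ip}$. The solution reported after iteration $k$ is $\hat{\mathbf x}(k)=\mathbf x_{\hat\imath}$, where

$$\hat\imath\in\arg\max\{\bar Y_i(n_i(k)): n_i(k)>0\} \tag{3}$$

and ties are broken arbitrarily. As the limit $k\to\infty$ presupposes, the budget is unlimited and each iteration ends (see also Remark B.1).

### 2.1 Sampling Within a Cell

Subregions are sampled by Algorithm MIX-D, and the rest of $\Theta$ by Algorithm MIX-DS. On a cell $\rho$, both use an integer box $H_\rho$ with $\rho\subseteq H_\rho\subseteq H$. A *step* from $\mathbf y\in\rho$ consists of two draws:

(a) Draw $\mathbf U$ uniformly from the nonzero integer vectors with $\mathbf y+\mathbf U\in H_\rho$. Let $g=\gcd(|U_1|,\dots,|U_q|)$.

(b) Draw $C$ uniformly from the nonzero integers with $\mathbf y+C\,\mathbf U/g\in\rho$, and move to that point.

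If (b) offers no choice, the sampler stays at $\mathbf y$ or redraws $\mathbf U$; it will not matter which.

A *tour* is a sequence of $T$ steps. The sampler keeps a list, which initially contains the incumbent if that lies in $\rho$ and is otherwise empty. It runs tours, each starting where the last one ended, and lists their endpoints until it has $\vartheta$ distinct solutions. The first tour may start at any point of $\rho$, chosen in any way from the past.

### 2.2 Conventions

We make explicit three points about the algorithm.

(C1) A cell with at most $\vartheta$ points is taken whole, since it cannot supply more distinct solutions than it contains.

(C2) The parameters satisfy $\vartheta\ge2$, $T\ge1$ and $\Delta n_{\rm free}\ge1$. The published experiments use $\vartheta\in\{3,5\}$, $T=10$ and $\Delta n_{\rm free}\in\{1,2\}$. Section 4.1 shows that $\vartheta=1$ cannot be allowed in general.

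(C3) The sampler uses fresh random numbers. That is, draws (a) and (b) are uniform given $\mathbf Y$ and all that precedes them.

## 3. CONVERGENCE OF NP+SSM+HC

Throughout this section we assume (C1)–(C3) and, for each solution, i.i.d. outputs with finite mean. Let $\mathcal F_k$ be the information in the array $\mathbf Y$ and the first $k$ iterations. Lemma 3.1 is the only fact about the sampler that we need (see Appendix A for the proof).

**Lemma 3.1.** *For every $\mathbf x\in\Theta$ and $k\ge0$, $\ \Pr\{\mathbf x\in\mathcal S_{k+1}\mid\mathcal F_k\}\ge B^{-4}$.*

Let $m=m(\mathbf Y)$ be the least positive integer such that

$$\bar Y_i(r)>\bar Y_j(s)\quad\text{whenever }\mathbf x_i\in\Theta^*,\ \mathbf x_j\notin\Theta^*\text{ and }r,s\ge m. \tag{4}$$

Let $K$ be the first $k$ at which $n_i(k)\ge m$ for all $i$. Either quantity is infinite if no such integer exists.

**Theorem 3.2.** *NP+SSM+HC is globally convergent: almost surely $K<\infty$, and $\hat{\mathbf x}(k)\in\Theta^*$ for all $k\ge K$. Moreover, almost surely,*

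$$\mathrm E[K\mid\mathbf Y]\le vmB^4<\infty. \tag{5}$$

The first sentence is the convergence theorem of Pichitlamken and Nelson; the proof is in Appendix B. Under their assumption of finite variances, (5) also yields a rate, whether or not the optimum is unique (see Appendix C).

**Corollary 3.3.** *If, in addition, every $Y_{i1}$ has finite variance, then $\mathrm E[K]<\infty$, and*

$$\Pr\{\hat{\mathbf x}(k')\notin\Theta^*\text{ for some }k'\ge k\}=o(1/k)\quad\text{as }k\to\infty.$$

## 4. EXAMPLES

The first example shows why (C2) requires $\vartheta\ge2$. The second shows that any proof of Theorem 3.2 must use or reprove the strong law. HC is switched off in both, which the algorithm permits.

### 4.1 One Solution per Cell

Let $\Theta=\{0,1,2\}$, with noiseless outputs $\mu(0)=1$, $\mu(1)=0$ and $\mu(2)=2$. Take $\vartheta=1$, an even $T$, and initial incumbent $0$. Split $\Theta$ into $\{0\}$ and $\{1,2\}$; if the partitioning rule rounds the other way, reflect the example. Start the sampler on $\{1,2\}$ at $1$ every time.

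Since $C\ne0$, both samplers alternate between $1$ and $2$, so each tour ends at $1$. Hence $\mathcal S_k=\{0,1\}$, and the incumbent remains $0$. The most-promising region is always $\Theta$ or $\{0\}$, and both give the same two cells. The optimal solution $2$ is therefore never simulated.

### 4.2 Two Solutions

Let $\Theta$ have two points, and take $\vartheta=2$ and $\Delta n_{\rm free}=1$. The first solution has i.i.d. outputs with mean $\mu$ and finite variance. The second always returns $\mu+\eta$, where $\eta>0$.

Both solutions are sampled on every iteration. SSM requests observations only up to a sample size fixed by the first-stage data, so $n_1(k)$ passes through every sufficiently large integer. Global convergence thus implies $\limsup_r\bar Y_1(r)\le\mu+\eta$ almost surely. Letting $\eta\downarrow0$, and repeating the argument with the outputs negated, gives the strong law for variables of finite variance.

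## 5. CONCLUSION

Under (C1)–(C3), with i.i.d. outputs of finite mean, the convergence of NP+SSM+HC follows from two observations. Any solution can be reached by two steps of the sampler, and a fixed output array leaves only finitely many observations to collect. The proof is unaffected by changes to the partitioning, selection, local search or restart rules, provided that Steps 2 and 3 are retained and no observations are discarded. For the same reason, the constant in (5) is crude: it gives no credit to the components that make the algorithm effective in practice.

## APPENDIXES

## A. PROOF OF LEMMA 3.1

Let $\rho$ be the cell containing $\mathbf x$. Condition on $\mathbf Y$ and on everything before the first step in $\rho$, including the starting point. If $|\rho|\le\vartheta$, or if $\mathbf x$ is the incumbent, then $\mathbf x$ is certainly sampled. Otherwise $|\rho|\ge3$, and at least one tour is run because $\vartheta\ge2$.

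A step from $\mathbf y$ can be *aimed* at any other point $\mathbf z\in\rho$: draw $\mathbf U=\mathbf z-\mathbf y$, and then $C=g$. Each draw is uniform on at most $B$ values, since distinct values correspond to distinct points of $H$. So an aimed step occurs with probability at least $B^{-2}$, whatever preceded it. It remains to put $\mathbf x$ on the list with at most two aimed steps.

If $T\ge2$, let the first tour take $T-2$ steps freely, arriving at some $\mathbf y$. Aim at a point of $\rho\setminus\{\mathbf x,\mathbf y\}$, and then at $\mathbf x$.

If $T=1$, aim at $\mathbf x$, unless the tour starts there. In that case, aim at the incumbent if it lies in $\rho$, and otherwise at any point of $\rho\setminus\{\mathbf x\}$. The list then has exactly one entry, so a second tour follows; aim it at $\mathbf x$. ∎

## B. PROOF OF THEOREM 3.2

The strong law of large numbers states that averages of i.i.d. variables with finite mean converge almost surely to that mean [Durrett 2019, Sect. 2.4]. Thus, almost surely, each of the finitely many sequences $\bar Y_i(r)$ converges to $\mu_i$, and so $m<\infty$. By (3) and (4), $\hat{\mathbf x}(k)\in\Theta^*$ for all $k\ge K$.

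Condition on such an array $\mathbf Y$, so that $m$ is a constant, and count the missing observations:

$$W_k=\sum_{i=1}^v\max\{m-n_i(k),\,0\}.$$

Then $W_0=vm$, the sequence $W_k$ is nonincreasing, and $W_k>0$ exactly when $K>k$.

If $W_k>0$, take the first $i$ with $n_i(k)<m$. By Lemma 3.1, with conditional probability at least $B^{-4}$ the next iteration samples $\mathbf x_i$, and Step 3 then lowers the count by at least one. Hence

$$B^{-4}\Pr\{K>k\mid\mathbf Y\}\le \mathrm E[W_k\mid\mathbf Y]-\mathrm E[W_{k+1}\mid\mathbf Y].$$

Summing over $k\ge0$ gives $B^{-4}\,\mathrm E[K\mid\mathbf Y]\le W_0=vm$. This is (5), and it implies that $K<\infty$ almost surely. ∎

*Remark B.1.* One need not assume that every iteration ends. Set $W_k=0$ if iteration $k$ is never completed, and let $K$ be the first zero of $W_k$. The same inequality holds, and the reported solution is optimal after every completed iteration $k\ge K$.

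## C. PROOF OF COROLLARY 3.3

If $\Theta^*=\Theta$, then $m=1$. Otherwise, let $3\eta>0$ be the gap between the optimal value and the best nonoptimal value. Let $m_i$ be the least positive integer such that $|\bar Y_i(r)-\mu_i|\le\eta$ for all $r\ge m_i$. Then $m\le\sum_i m_i$.

Baum and Katz [1965] prove that, for i.i.d. variables with finite variance and every $\eta>0$,

$$\sum_{n\ge1}\Pr\Big\{\sup_{r\ge n}|\bar Y_i(r)-\mu_i|>\eta\Big\}<\infty.$$

The $n$th term equals $\Pr\{m_i>n\}$, so $\mathrm E[m_i]<\infty$. In either case $\mathrm E[m]<\infty$, and (5) gives $\mathrm E[K]<\infty$. Finally, the probability in the corollary is at most $\Pr\{K>k\}$, and

$$k\Pr\{K>k\}\le\mathrm E[K\,\mathbf 1\{K>k\}]\to0. \qquad ∎$$
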